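# A Worst-Case Perspective of Adaptive Return Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned policies for offline Reinforcement Learning (RL) need a target return. Trifle, following Ding et al., recomputes the target before every decision as the $\epsilon$-quantile of the currently predicted returns. This rule comes with a published policy-improvement theorem. This paper shows that the theorem fails even with an exact model and deterministic returns, and asks what the rule does guarantee. Over $k$ decisions, it can put almost all of its probability on an exponentially rare set of worst actions. For $u\ge\epsilon+\sqrt\epsilon$, its worst-case probability of beating the $u$-quantile of the prior is $\big((1-u)^{\epsilon/u}/(1-\epsilon)\big)^{k+o(k)}$. For small $\epsilon$, its worst-case inference-time optimality score decays at the rate $(\frac12+o(1))\epsilon^{3/2}$ per decision. Every other bounded monotone weighting of ranks, except the constant one, also collapses exponentially. Never letting the threshold decrease restores policy improvement for deterministic returns.

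## 1 Introduction

One way to solve an offline RL task is to model the logged trajectories and condition the model on a high return [5]. The target return is hard to choose. A low target gains little, and a high one may be unattainable from the current state. Ding et al. [6] therefore take a fixed quantile of the return distribution at the current state. Trifle [9] uses a Probabilistic Circuit (PC) to compute this quantile exactly, and recomputes it before every coordinate of an action [9, Algorithm 2 and Appx. F.3].

Each step of this rule discards the worst outcomes and keeps the rest, so it looks harmless. Indeed, Theorem 1 of [6] states that the resulting policy is at least as good as the behavior policy. The known objection is that, with noisy returns, conditioning favors lucky actions [3, 12, 13]. This paper removes noise, modeling error and inference error, and asks: *what inference-time optimality does the adaptive threshold then guarantee?* There are three main contributions.

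*Failure in the ideal setting.* The policy-improvement claim is false in a deterministic problem with three steps. For every $\epsilon$, a PC of size $O(k)$ makes the rule reduce a success probability of $1-e^{-\Omega(k)}$ to $e^{-\Omega(k)}$.

*Sharp worst-case guarantees.* We find the exact exponent for reaching high quantiles, and the leading term $\frac12\epsilon^{3/2}$ of the exponent of the score. When ties are split, the worst-case probability that the rule meets its own first target is exactly $(k+1)/2^k$.

*The cause and a repair.* Softening the threshold does not help, since every nontrivial rule that re-ranks at each step collapses. Remembering the previous threshold recovers both conclusions of the theorem in [6] for deterministic returns.

## 2 Preliminaries

**Models.** A model is a distribution $p$ over sequences $a=(a^1,\dots,a^k)$ from a finite alphabet, with a real return $V(a)$. The tokens can be the coordinates of one action at a fixed state, as in [9]. They can also be successive actions in a deterministic tree-shaped environment with a terminal reward, a special case of [6]. For a prefix $h$, write $p_h=p(\cdot\mid h)$.

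**Adaptive thresholds.** Fix $\epsilon\in(0,1)$ and put $q=1-\epsilon$. After the prefix $h=a^{<i}$, the rule computes

$$
v(h)=\max\{v: p_h(V\ge v)\ge q\},\qquad \pi(a^i\mid h)=p_h\big(a^i\mid V\ge v(h)\big). \tag{1}
$$

This is Trifle's proposal distribution when its two sequence models are exact. It is also the policy $\pi^\delta$ of [6] with $\delta=q$.

**Inference-time optimality.** The score in [9] is the quantile of an action's expected return in the prior return distribution. Here it is $S(a)=p(V\le V(a))$. The prior satisfies $p(S\le u)\le u$, so its expected score is at least $1/2$. We study

$$
W_k(\epsilon,u)=\inf \pi(S>u),\qquad \bar S_k(\epsilon)=\inf \mathbb E_\pi[S],
$$

where the infima range over all models with $k$ tokens.

**Rank rules.** Let $w$ be a bounded nondecreasing probability density on $[0,1]$. At a prefix $h$, the *rank rule* $w$ draws $U\sim w$ and takes the $U$-quantile of $V$ under $p_h$. It samples a completion from $p_h$ conditioned on that return and keeps only the next token.

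The density $NU^{N-1}$ keeps the first token of the best of $N$ rollouts. The uniform density on $[\epsilon,1]$ is the *tie-splitting* version of (1). It discards mass exactly $\epsilon$, whereas (1) keeps every outcome tied at the threshold.

## 3 Forgetting the Threshold Matters

With one fixed threshold $v$, tokenwise conditioning samples exactly from $p(a\mid V\ge v)$. Under (1), a token is chosen because it can reach one target, and the next step may abandon that target.

**Scenario #1.** Take $\epsilon=1/2$ and the empirical distribution of the following 100 trajectories, padded to equal length.

| Trajectory | Count | Return |
|---|---|---|
| stop | 37 | 98 |
| go, stop | 19 | 99 |
| go, safe | 24 | 100 |
| go, risky, left | 8 | 100 |
| go, risky, right | 12 | 0 |

The first threshold is 99, so the rule plays *go*. The second is 100, because $32/63>1/2$, so it plays *risky* with probability $8/32$. There the threshold falls to 0, and it plays *right* with probability $12/20$.

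The expected return is $85$, while that of the behavior policy is $87.07$. This contradicts the inequality $V^\beta(s)\le V^\pi(s)$ in [6, Theorem 1]. The other conclusion of that theorem, $\mathrm{KL}(\pi\|p)\le k\log(1/q)$, is unaffected.

**Scenario #2.** Over many steps the loss becomes total, even within the model class that Trifle uses.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $C,\kappa>0$ with the following property. For every $k$, some model with three symbols and at most $2k$ return values satisfies*

$$
p(V>0)\ge 1-Ce^{-\kappa k},\qquad \pi(V>0)\le Ce^{-\kappa k}.
$$

*Its joint distribution $p(a,V)$ is a smooth and decomposable PC of size $O(k)$.*

The proof is in Appx. B. Rule (1) depends only on the order of the returns. We may therefore move the positive returns close to 1 and the others close to 0. The expected return then falls from almost 1 to almost 0.

## 4 Measuring the Damage

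This section gives guarantees that hold in every model, together with models that match them.

### 4.1 From High Quantiles...

**Theorem 2.** *If $\epsilon+\sqrt\epsilon\le u<1$, then*

$$
\lim_{k\to\infty}W_k(\epsilon,u)^{1/k}=\frac{(1-u)^{\epsilon/u}}{1-\epsilon}.
$$

*Boolean tokens suffice for the upper bound.*

The proof is in Appx. C and D. For $\epsilon=1/4$, a value used in [9], the worst-case probability of reaching the top quarter of the prior decays roughly as $0.84^k$. An unguided sample gets there with probability at least $1/4$. Hence rejection sampling from (1) can need exponentially many proposals where the prior needs at most four on average.

### 4.2 ...To the Average Score

At low quantiles the rule resists better, because it discards every bad outcome as long as bad outcomes have conditional mass at most $\epsilon$. This barrier produces a different exponent.

**Theorem 3.** *As $\epsilon\to0$, the lower and upper limits as $k\to\infty$ of $-\frac1k\log\bar S_k(\epsilon)$ are both*

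$$
\Big(\frac12+o(1)\Big)\,\epsilon^{3/2}.
$$

The proof is in Appx. E. Intuitively, bad mass of order $\epsilon^2$ can cross the barrier in each step. If it is placed in branches whose bad fraction is $x$, the sampler enters these branches at a rate of order $\epsilon^2/x$. It then loses their good outcomes at a rate of order $\epsilon x$. The two rates balance at $x\approx\sqrt\epsilon$.

Markov's inequality gives $W_k(\epsilon,u)\le\bar S_k(\epsilon)/u$. So for fixed $\beta\in(0,1)$ and small $\epsilon$, the formula in Theorem 2 is false at $u=\beta\sqrt\epsilon$, where it would give the exponent $(\beta/2+o(1))\epsilon^{3/2}$. The range of Theorem 2 is therefore asymptotically the largest possible.

### 4.3 Other Thresholds and Other Weights

A more demanding quantile does not protect against the failure.

**Theorem 4.** *For the tie-splitting rule, every $\epsilon$ and every model with $k$ tokens satisfy*

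$$
\pi\big(V\ge v(\varnothing)\big)\ge\frac{k+1}{2^k}.
$$

*For every $k$, suitable models approach this value as $\epsilon\to1$.*

The proof is in Appx. F. With six tokens, the rule can miss its first target with probability arbitrarily close to $57/64$. Smooth weights fail as well.

**Theorem 5.** *For every rank rule $w$ that is not almost everywhere constant, there are Boolean models with the linear return $V=a^k+\sum_{i<k}2^{-i}a^i$ on which the expected score is $e^{-\Omega(k)}$. Unless $w$ is a step function with one jump, the prior can be Naive Bayes with class variable $a^k$.*

The proof is in Appx. G. In these models, each 1 among the first $k-1$ tokens adds a tiny reward and is evidence against $a^k=1$. Ranks ignore scale, so the rule keeps collecting tiny rewards until the large one is out of reach.

## 5 Practical Repair

Set $v_1=v(\varnothing)$ and $v_{i+1}=\max\{v_i,v(a^{\le i})\}$. Sample $a^i$ from $p(a^i\mid a^{<i},V\ge v_i)$. This needs the same circuit queries as (1) and one stored number.

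**Proposition 6.** *The resulting policy $\pi'$ is well defined. Its return stochastically dominates $p(V\mid V\ge v_1)$, and hence the prior return. Moreover, $\pi'(a)\le q^{-k}p(a)$ for all $a$, so $\mathrm{KL}(\pi'\|p)\le k\log(1/q)$.*

The proof is in Appx. H.

## 6 Related Work and Conclusion

The adaptive threshold is due to Ding et al. [6]. Its coordinatewise use and the score come from Trifle [9]. Earlier negative results on return conditioning concern luck, coverage and stitching [3, 12]. For a fixed success event, conditioning is a policy improvement, as shown by Karwowski and Douglas [8] and Russo [13]. Russo also shows how thresholding a noisy return can favor poor actions. The failure studied here needs no noise and arises because the event changes.

The time inconsistency of non-expected-utility preferences is classical [10]. The closest phenomenon we know is that of Ebert and Strack [7], whose naive prospect-theory gambler never stops gambling. Lookahead pathology [11] is another case in which more search gives worse decisions. These works study different decision rules and do not give the rates above. Our constructions split a posterior in the manner of Aumann and Maschler [1]. The repair adapts the idea of retaining an incumbent from fortified rollout [2] and nested Monte Carlo search [4].

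In summary, exact inference does not make an adaptive threshold safe. Its guarantee decays exponentially, at the rates found above, and a monotone threshold removes the decay.

**Limitations.** These are worst-case results and do not dispute the experiments in [6, 9]. The rates are mild for small $\epsilon$ and few tokens, and we do not analyze Trifle's beam search. The exponent of the score is determined only to leading order as $\epsilon\to0$. Proposition 6 assumes deterministic returns.

# Supplementary Material

## A Building Models

Given $u$, call a sequence *bad* if $S\le u$ and *good* otherwise. The *risk* of a prefix $h$ is $x=p_h(\text{bad})$, and its *odds* are $r(x)=x/(1-x)$. A prefix of risk 1 is *lost*.

Our models are built from intervals. The empty prefix owns the bad interval $[0,u]$ and the good interval $[u,1]$. Each of the first $k-1$ tokens divides the two current intervals among the children, giving each child one possibly empty subinterval of each. The last token selects one of the two remaining intervals. The probability of a sequence is the length of its interval, and its return is the midpoint. Thus the order of returns is the order along the line. Prefixes of risk 0 or 1 have a single child.

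Two moves divide a prefix of risk $x$ into a *core* and a *side child*. All masses are conditional on the prefix.

**Trim, for $x\le\epsilon$.** The side child receives the lowest $\epsilon-x$ of the good mass, and the core receives everything else. The sampler enters the core surely. The core has odds $x/q$.

**Push$(y)$, for $\epsilon<y<x<1$.** The core receives the lowest $\epsilon$ of the bad mass, together with good mass $\min\{\epsilon/r(y),1-x\}$. The side child receives everything else.

In both moves the lowest $\epsilon$ of the mass is a union of complete sequences, so (1) discards exactly that part. Within the core, an outcome is kept if and only if it is good.

Let $f$ be a positive nonincreasing function of the risk, and assign value 0 to lost prefixes. The expected value after Push$(y)$ is at most

$$
T=\frac1q\Big[\frac\epsilon y(1-y)f(y)+\Big(1-\frac\epsilon y\Big)f(z)\Big],\qquad z=x+\frac{\epsilon(x-y)}{y-\epsilon}. \tag{2}
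$$

Our functions $f$ will be defined for $z\ge1$ as well. If $z<1$, the children have risks $y$ and $z$, and equality holds. If $z\ge1$, then $1-x\le\epsilon/r(y)$. The core then has risk at least $y$ and is entered with probability at most $\epsilon(1-y)/(qy)$. The side child is lost, so (2) again applies.

**Splitting.** A core with risk between $x_0$ and $x_1$ can be replaced by two children of risks $x_0$ and $x_1$, where $x_1<1$. The sampler chooses between them in proportion to their good masses. The expected odds therefore equal the odds of the core.

**Warm-up.** Put $\ell=1-\sqrt q<\epsilon$. A Trim maps the risk $x$ to $x/(q+x)$. The inverse map is $x\mapsto qx/(1-x)$, which is at most $\sqrt q\,x$ for $x\le\ell$. So for every $n$, some initial risk at most $q^{n/2}$ leads surely to $\ell$ after $n$ Trims.

## B Proof of Theorem 1

Put $m=1-q/2>\epsilon$. Use a warm-up of length $n=\lfloor k/2\rfloor$, followed by these moves.

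- At risk $\ell$, Trim. The core has odds $\ell/q$.
- At risk $m$, use Push$(y)$ with $r(y)=2\epsilon/q$. The core receives all the good mass and is entered with probability $1/2$. The side child is lost.

Both core odds lie strictly between $r(\ell)=\ell/\sqrt q$ and $r(m)=(1+\epsilon)/q$. Split each core into children of risks $\ell$ and $m$.

From either risk, the sampler is lost within two steps with a positive probability that depends only on $\epsilon$. Hence $\pi(\text{good})\le Ce^{-\kappa k}$, while $p(\text{bad})\le q^{n/2}$.

Now relabel the returns. A sequence that enters a side child at token $i$ gets return $+i$ after a Trim and $-i$ after a Push. The other sequences get $+k$ if good and $-k$ if bad.

At a Trim at token $i$, the returns at most $i$ have mass $\epsilon$. At a Push at token $i$, the returns below $-i$ have mass $\epsilon$. These are the same discarded sets as before, so the first $k-1$ steps of the sampler are unchanged. Both bounds persist, with good now meaning $V>0$.

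The circuit has one sum node for each position and continuing risk, so at most two per position. Each sum node has at most three product children. A product child multiplies a token indicator either by a sum node at the next position or by a return indicator and a shared padding suffix. This circuit is smooth and decomposable and has size $O(k)$. $\square$

## C A Guarantee for Every Model

Define

$$
L(x)=-\frac{\log(1-x)}x=\sum_{n\ge0}\frac{x^n}{n+1},\qquad \lambda(x)=\epsilon\big(L(x)-L(\epsilon)\big).
$$

Then $e^{-\lambda(x)}=e^{-\epsilon L(x)}/q=(1-x)^{\epsilon/x}/q$.

**Lemma 7.** *Let $\epsilon+\sqrt\epsilon\le c<1$. Put $f(x)=\exp(-2x/(c-x))$ for $0\le x<c$, and $f(x)=0$ for $x\ge c$. Then every model and every $u\in(0,1)$ satisfy*

$$
\pi(S>u)\ge f(u)\,e^{-k\lambda(c)}.
$$

*Proof.* The hypothesis implies $\epsilon<1/2$ and $c\ge2\epsilon$. Write $L=L(c)\ge1$. On $[0,c)$, the function $f$ is decreasing and log-concave, and differentiation gives

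$$
ff''=\frac xc\,(f')^2. \tag{3}
$$

Since $f$ is smooth at $c$, it is convex on $[0,1]$.

Consider a prefix of risk $x$. Let its children $\sigma$ have risks $x_\sigma$, prior probabilities $p_\sigma$ and sampling probabilities $\pi_\sigma$. We will show that

$$
\sum_\sigma\pi_\sigma f(x_\sigma)\ge e^{-\lambda(c)}f(x). \tag{4}
$$

This suffices, because the initial risk is at most $u$, and at a complete sequence $f$ is the indicator of being good. For $x\ge c$, inequality (4) is trivial.

**A tangent inequality.** For $0\le z<c$ and $0\le d\le y\le1$, we claim that

$$
(1-d)f(y)\ge f(z)+f'(z)(y-z)-dLf(z). \tag{5}
$$

If $d=0$, this is convexity. If $y\ge z$, it follows from convexity and $f(y)\le Lf(z)$. By linearity in $d$, only the case $d=y<z$ remains.

Put $\theta=y/c$ and $t=f(y)/f(z)>1$. By (3), $f^{1-\theta}$ is convex on $[y,z]$. Its tangent at $z$ gives

$$
\frac{f'(z)(y-z)}{f(z)}\le\frac{t^{1-\theta}-1}{1-\theta}=\int_1^t\xi^{-\theta}d\xi\le(1-\theta)(t-1)+\theta\log t,
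$$

where the last step uses $\xi^{-\theta}\le1-\theta+\theta/\xi$. Also $yL=-\theta\log(1-c)$. So the left side of (5) minus the right side is at least

$$
\theta f(z)\big[(1-c)t-1-\log((1-c)t)\big]\ge0.
$$

**The case $\epsilon<x<c$.** Let $d_\sigma$ be the discarded fraction of child $\sigma$, and let $\bar d=\sum p_\sigma d_\sigma\le\epsilon$. Only bad outcomes are discarded, so $d_\sigma\le x_\sigma$. Moreover, $\pi_\sigma=p_\sigma(1-d_\sigma)/(1-\bar d)$.

The quantity $(x-z)f'(z)/f(z)$ vanishes at $z=x$ and tends to infinity as $z\uparrow c$. Choose $z$ so that it equals $\bar dL$. Averaging (5) with $(y,d)=(x_\sigma,d_\sigma)$ gives

$$
(1-\bar d)\sum_\sigma\pi_\sigma f(x_\sigma)\ge f(z)\ge e^{-\bar dL}f(x),
$$

where the second inequality is log-concavity.

Since $L\ge L(2\epsilon)\ge\sum_n\epsilon^n=1/q$, the function $d\mapsto e^{-dL}/(1-d)$ is nonincreasing on $[0,\epsilon]$. Its value at $\epsilon$ is $e^{-\lambda(c)}$, which proves (4).

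**The case $x\le\epsilon$.** Every bad outcome is discarded, so $\pi_\sigma\le p_\sigma(1-x_\sigma)/q$. The expected next odds are therefore at most $x/q$. The map $r\mapsto f(r/(1+r))$ is convex and nonincreasing. By Jensen's inequality, the left side of (4) is at least $f(x^+)$, where $x^+=x/(q+x)\le\epsilon$. We have

$$
\log\frac{f(x)}{f(x^+)}=\frac{2cx(\epsilon-x)}{(c-x)\,(c(q+x)-x)}.
$$

With $\alpha=x/\epsilon$, the two factors in the denominator are $(1-\alpha)c+\alpha(c-\epsilon)$ and $\alpha(c-\epsilon)+(1-\alpha)cq$. By Cauchy–Schwarz, their product is at least $\alpha(1-\alpha)c(c-\epsilon)(1+\sqrt q)^2$. Using $(1+\sqrt q)^2\ge4q$, then $(c-\epsilon)^2\ge\epsilon$, and then $\epsilon<1/2$, we obtain

$$
\log\frac{f(x)}{f(x^+)}\le\frac{\epsilon^2}{2q(c-\epsilon)}\le\frac{\epsilon(c-\epsilon)}{2q}\le\epsilon(c-\epsilon)\Big(\frac12+\epsilon\Big).
$$

The series for $L$ gives $\lambda(c)\ge\epsilon(c-\epsilon)\big(\frac12+\frac{c+\epsilon}3\big)$. Since $c\ge2\epsilon$, inequality (4) follows. $\square$

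## D Proof of Theorem 2

Lemma 7 with $c\downarrow u$ gives $\liminf_k W_k^{1/k}\ge e^{-\lambda(u)}$.

For the upper bound, fix $b\in(\epsilon,u)$, write $L=L(b)$, and take $\theta>L$. Start at risk $u$. At every risk $x\in(b,1)$, use Push$(y)$ with

$$
y=x-\frac{(x-b)(x-\epsilon)L}{\theta}.
$$

The tokens are Boolean, and all risks stay above $b$. Let $f(x)=(x-b)^{-\theta}$. As $\theta\to\infty$, uniformly in $x\in(b,1)$,

$$
\frac{f(y)}{f(x)}=\Big(1-\frac{(x-\epsilon)L}\theta\Big)^{-\theta}\to e^{(x-\epsilon)L},\qquad
\frac{f(z)}{f(x)}=\Big(1+\frac{\epsilon L}\theta\cdot\frac{x-\epsilon}{y-\epsilon}\Big)^{-\theta}\to e^{-\epsilon L}.
$$

By (2), $T/f(x)$ converges uniformly to

$$
\frac{e^{-\epsilon L}}q\Big[\frac\epsilon x(1-x)e^{xL}+1-\frac\epsilon x\Big].
$$

This is at most $e^{-\lambda(b)}$, because $1-x=e^{-xL(x)}\le e^{-xL}$.

Every prefix that is not lost has $f\ge1$. So for any $\eta>0$, a sufficiently large $\theta$, independent of $k$, gives

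$$
\pi(S>u)\le f(u)\big(e^{-\lambda(b)}+\eta\big)^{k-1}.
$$

Take $k$th roots and let $k\to\infty$. Then let $\eta\to0$ and $b\uparrow u$. $\square$

## E Proof of Theorem 3

**The guarantee.** Lemma 7 with $c=\epsilon+\sqrt\epsilon$ and $u=c/2$ gives

$$
\bar S_k(\epsilon)\ge\frac c2\,e^{-2}e^{-k\lambda(c)},\qquad \lambda(c)=\Big(\frac12+O(\sqrt\epsilon)\Big)\epsilon^{3/2}.
$$

**The construction.** Fix $\eta\in(0,1/2)$. Below, $o(1)$ refers to $\epsilon\to0$ with $\eta$ fixed, uniformly in the risk. Put $s=\sqrt\epsilon$ and $b=\eta s$, and define

$$
R(x)=\frac{(s-x)_+^2}{2s}+\eta s,\qquad
f(x)=\begin{cases}\exp\big(-\int_b^x dt/R(t)\big),&x\ge b,\\[2pt] 1+\dfrac{(1-b)^2}{R(b)}\big(r(b)-r(x)\big),&0\le x<b.\end{cases}
$$

The function $R$ is 1-Lipschitz, with values in $[\eta s,s]$. The function $f$ is positive, decreasing and continuously differentiable. Below $b$, it is affine in the odds and concave in $x$. Above $b$,

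$$
f'=-f/R,\qquad f''=(1+R')f/R^2=\min\{x/s,1\}\,f/R^2.
$$

At risk $\ell$, Trim. At risk $x\in[b,1)$, use Push$(y)$ with $y=x-sR(x)$. For small $\epsilon$ this is allowed, since $y\ge b-\epsilon>\epsilon$.

Whenever a core has risk below $b$, split it into children of risks $\ell$ and $b$. This is possible because every core has risk above $\ell$. It does not change the expectation of $f$, which is affine in the odds on that range.

**The effect of a Push.** The interval $[y,z]$ has length $(1+o(1))sR(x)$. For $t$ in this interval, each of $t$, $R(t)$, $f(t)$ and $f'(t)$ is within a factor $1+o(1)$ of its value at $x$. Therefore

$$
f(y)-f(x)=(1+o(1))\,s f(x),\qquad f''(t)\le(1+o(1))\frac{x f(x)}{sR(x)^2}\quad(t\ne b).
$$

Rearranging (2) gives

$$
q\,(T-f(x))=\Big[\frac\epsilon yf(y)+\Big(1-\frac\epsilon y\Big)f(z)-f(x)\Big]-\epsilon\big[f(y)-f(x)\big].
$$

The two-point distribution in the first bracket has mean $x$ and variance

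$$
(x-y)(z-x)=(1+o(1))\,\epsilon s^2R(x)^2/x.
$$

By Taylor's theorem, that bracket is at most $(\frac12+o(1))\epsilon sf(x)$. Hence

$$
T\le\Big(1-\big(\tfrac12-o(1)\big)\epsilon^{3/2}\Big)f(x).
$$

**The effect of a Trim.** The expected odds increase by $\ell/q-r(\ell)=\ell^2/q=(1+o(1))\epsilon^2/4$. Also $f(\ell)=1+(1+o(1))b/R(b)$. The relative decrease in the expectation of $f$ is therefore

$$
(1+o(1))\frac{\epsilon^2/4}{R(b)+b}=(1+o(1))\frac{\epsilon^{3/2}}{2(1+\eta)^2}.
$$

**Conclusion.** Every step multiplies the expectation of $f$ by at most

$$
\rho=1-(1-o(1))\frac{\epsilon^{3/2}}{2(1+\eta)^2}.
$$

Prefixes that are not lost have $f\ge f(1)>0$. So, starting from $\ell$, the probability of not being lost after $j$ steps is at most $C\rho^j$, with $C$ independent of $j$.

Prepend a warm-up of length $n=\lfloor\eta k\rfloor$. Bad sequences then have score at most $q^{n/2}$, so

$$
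\bar S_k(\epsilon)\le q^{n/2}+C\rho^{k-1-n}.
$$

The lower limit in the theorem is thus at least $\min\{\eta\epsilon/2,\,(1-\eta)\log(1/\rho)\}$. Divide by $\epsilon^{3/2}$, let $\epsilon\to0$, and then let $\eta\to0$. $\square$

## F Proof of Theorem 4

In this proof, good means $V\ge v(\varnothing)$.

**The guarantee.** Put $\psi_0=1$. For $j\ge1$, define the convex nondecreasing function

$$
\psi_j(t)=\begin{cases}t^j,&0\le t\le1/2,\\ (2jt-j+1)/2^j,&t\ge1/2.\end{cases}
$$

For all $j\ge0$ and $t\ge0$,

$$
t\,\psi_j(\min\{t,1\})\ge\psi_{j+1}(t). \tag{6}
$$

Indeed, the difference is $0$ on $[0,\frac12]$, is $j(2t-1)^2/2^{j+1}$ on $[\frac12,1]$, and is $j/2^{j+1}$ beyond 1.

We claim that a prefix with good mass $g>0$ and $j$ remaining tokens leads to a good sequence with probability at least $\psi_j(\min\{g/q,1\})$. This is clear for $j=0$.

Suppose $j+1$ tokens remain. Let $qt_\sigma$ be the fraction of child $\sigma$ that is both good and kept. The rule keeps exactly the top mass $q$, so $\sum p_\sigma t_\sigma=\min\{g/q,1\}$. Child $\sigma$ is entered with probability at least $p_\sigma t_\sigma$ and has good mass at least $qt_\sigma$. By induction, (6) and Jensen's inequality, the success probability is at least

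$$
\sum_\sigma p_\sigma t_\sigma\psi_j(\min\{t_\sigma,1\})\ge\sum_\sigma p_\sigma\psi_{j+1}(t_\sigma)\ge\psi_{j+1}(\min\{g/q,1\}).
$$

At the empty prefix $g\ge q$, and $\psi_k(1)=(k+1)/2^k$.

**Sharpness.** Use the interval model of Appx. B without the warm-up. Start at risk $\epsilon$, Trim, and split the core into risks $\ell$ and $m$. The good interval has mass $q$, so it is exactly $\{V\ge v(\varnothing)\}$.

The quantity $q(1+r)$ is affine in the odds, so splitting preserves its expectation. It equals $\sqrt q$ at $\ell$ and $2$ at $m$. For the cores at risks $\epsilon$, $\ell$ and $m$, it equals $1$, $q+\ell$ and $1+\epsilon$.

As $\epsilon\to1$, the transitions therefore converge to the following ones. From $\epsilon$ or $\ell$, the sampler moves to $\ell$ or $m$ with probability $1/2$ each. From $m$, it stays at $m$ or is lost with probability $1/2$ each.

After $k-1$ tokens, the limiting probability of risk at most $\epsilon$ is $2^{1-k}$, and that of risk $m$ is $(k-1)2^{1-k}$. The last token succeeds with probability $1$ in the first case and $1/2$ in the second. The total is $(k+1)/2^k$. $\square$

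## G Proof of Theorem 5

Use an interval model with the following move, for a parameter $\alpha\in(\frac12,1)$. Token 1 receives the top fraction $\alpha$ of the bad interval and the top fraction $1-\alpha$ of the good interval. Token 0 receives the rest. The log-odds $\zeta=\log r(x)$ rise by $\tau=\log\frac\alpha{1-\alpha}$ after a 1 and fall by $\tau$ after a 0.

Let $a^k=1$ denote the good interval. The stated linear return then orders the sequences exactly as their intervals are ordered.

At risk $x$, the rule selects one of the upper halves of the two intervals with probability

$$
H(x)=\int_{x/2}^xw+\int_{(1+x)/2}^1w.
$$

Since $w$ is nondecreasing, token 1 has probability at least $2(1-\alpha)H(x)$.

The function $H$ is continuous on $[0,1]$ and at least $1/2$. Equality requires $w$ to be constant on each of $(0,x)$ and $(x,1)$. For nonconstant $w$, this happens at no more than one point $x_*$, which lies in $(0,1)$.

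**If there is no such point,** compactness gives a single $\alpha$ for which token 1 always has probability at least $\frac12+\gamma$, for some $\gamma>0$. Use it everywhere and put $\Phi(\zeta)=\zeta$. Given $a^k$, the other tokens are then independent, so the prior is Naive Bayes.

**Otherwise,** let $\zeta_*=\log r(x_*)$. Outside the window $|\zeta-\zeta_*|<1/8$, compactness again gives such $\alpha$ and $\gamma$. Inside the window use $\alpha=e/(1+e)$, so that $\tau=1$ and token 1 has probability at least $1/4$. Put

$$
\Phi(\zeta)=\zeta+32(\zeta-\zeta_*)_+.
$$

Outside the window, the expected increase of $\Phi$ is at least $2\gamma\tau$, because $\Phi$ is convex with slope at least 1. Inside, it is at least $-1+32(\frac14\cdot\frac78-\frac18)=2$.

In both cases, $\Phi$ has bounded increments and conditional drift at least some $\mu>0$. Choose the initial risk $u$ so that $\Phi=-\mu k/3$. Then $u=e^{-\Omega(k)}$.

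By the Azuma–Hoeffding inequality, $\Phi\ge\mu k/3$ after $k-1$ tokens, except with probability $e^{-\Omega(k)}$. On that event the good mass is $e^{-\Omega(k)}$. The last token selects it with probability at most $\sup w$ times that mass. Hence $\mathbb E_\pi[S]\le u+\pi(\text{good})=e^{-\Omega(k)}$. $\square$

## H Proof of Proposition 6

A sampled token always satisfies $p(V\ge v_i\mid a^{\le i})>0$. The next threshold either equals $v_i$ or is met with conditional probability at least $q$. So every conditioning event has positive probability.

For a nondecreasing function $\phi$, put

$$
M_i=\mathbb E_p[\phi(V)\mid a^{<i},V\ge v_i],\qquad 1\le i\le k+1.
$$

Raising the threshold cannot decrease this conditional expectation. Hence $M_{i+1}\ge\mathbb E_p[\phi(V)\mid a^{\le i},V\ge v_i]$. The right side averages to $M_i$ over $a^i\sim\pi'(\cdot\mid a^{<i})$. Since $M_{k+1}=\phi(V(a))$, we get $\mathbb E_{\pi'}[\phi(V)]\ge M_1$, which is the claimed dominance.

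Finally, for $a$ in the support of $\pi'$, Bayes' rule gives

$$
\frac{\pi'(a)}{p(a)}=\frac1{p(V\ge v_1)}\prod_{i=1}^{k-1}\frac{p(V\ge v_i\mid a^{\le i})}{p(V\ge v_{i+1}\mid a^{\le i})}.
$$

The first factor is at most $1/q$. Each remaining factor is 1 if the threshold is unchanged and at most $1/q$ otherwise. $\square$
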